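# A feasible-side modifier-adaptation scheme with superlinear convergence to constrained optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time optimization (RTO) with convex upper-bounding functions keeps every plant experiment feasible and improving, but it can converge only linearly along an active constraint. This paper obtains superlinear convergence from the same information, namely exact plant values and gradients and known upper bounds on curvature. For twice continuously differentiable plants satisfying the linear independence constraint qualification, all experiments of the proposed scheme are feasible, the cost decreases strictly, and all accumulation points are KKT points. If an accumulation point satisfies the second-order sufficient condition and has a nonzero multiplier, the whole sequence converges to it R-superlinearly. If the plant Hessians are also locally Lipschitz, the R-order for $n$ inputs is at least the root $t>1$ of $t^n(t-1)=1$. It is also at least $1+(1+o(1))(\ln d)/d$, where $d$ is the number of degrees of freedom left by the active constraints. As $d\to\infty$, this is asymptotically optimal among deterministic first-order methods, including those that violate constraints. The assumption of a nonzero multiplier cannot be dropped.

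*Keywords:* Real-time optimization; Modifier adaptation; Feasible-side convergence; Superlinear convergence; Constraint back-off

## 1. Introduction

In static real-time optimization, each iteration is an experiment on an operating plant. Experiments are slow and affect production. They should therefore be few, respect the operating constraints, and improve performance, even though the available model is inaccurate.

Modifier adaptation corrects the model with measured values and gradients, so that its fixed points satisfy the Karush–Kuhn–Tucker (KKT) conditions of the plant [11]. Bunin et al. [6] enforced feasibility and descent by projecting and shortening a proposed move. Marchetti, Faulwasser and Bonvin [12] instead replaced the cost and constraints by convex upper-bounding functions. Their main theorem asserts plant feasibility, monotonic cost decrease, and convergence to a KKT point. It gives no rate, and their case study shows very slow progress once a constraint is nearly active.

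That scheme belongs to the inner-approximation methods of Marks and Wright [13], as does the moving balls method [2]. For semi-algebraic data, Bolte and Pauwels [3] proved convergence of the iterates with linear or sublinear rates. Boob et al. [4] analyzed a variant with gradually relaxed constraint levels, for which Xu et al. [20] recently obtained rates of the same two kinds. Other feasible methods address noisy or inexact measurements [17,19].

Faster methods generally need something that is unavailable here. The superlinear feasible method of Panier and Tits [16] evaluates trial points that may be infeasible or have a higher cost, and in RTO each trial is an experiment. Second-order modifiers [8] and higher-order upper bounds [14] use plant Hessians.

This paper shows that superlinear convergence is possible with the information used in [12], while every experiment remains feasible and improving. The result applies at KKT points that satisfy the second-order sufficient condition and have a nonzero multiplier. Strict complementarity is not needed. To our knowledge, no earlier scheme has this combination of guarantees.

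The reason is that a back-off $b$ from a binding constraint stores a cost improvement proportional to $b$. Conservative curvature bounds cost only $O(e^2)$ for a move of length $e$. If $b\gg e^2$, releasing part of the back-off pays for a full Newton-like move.

Section 2 states the problem and assumptions. Section 3 presents the scheme and the main theorem, and Section 4 applies them to modifier adaptation. Section 5 establishes limits that hold for all deterministic schemes. One of these shows that the convergence statement of [12] must in general be understood in terms of accumulation points. Section 6 concludes.

## 2. Preliminaries

### 2.1. The plant problem

Consider

$$\min_{u}\ f(u)\quad\text{s.t.}\quad h_i(u)\le0,\quad i=1,\dots,n_h. \tag{1}$$

The functions are defined on a compact box $\mathcal U\subset\mathbb R^n$, whose affine bounds are included among the $h_i$. The feasible set is $\mathcal F$.

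An *experiment* applies an input and returns the exact values and gradients of $f$ and the $h_i$. The sequence $u_0,u_1,\dots$ lists **all** experiments, including those made to estimate curvature.

Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The letters $C$ and $c$ denote positive constants that may change from line to line but do not depend on the iteration.

### 2.2. Plant and model assumptions

**Assumption 1** *(Plant).* The functions $f,h_i$ are twice continuously differentiable on $\mathcal U$. At every feasible point, the gradients of the active constraints are linearly independent (LICQ). A point $u_0\in\mathcal F$ is given.

**Assumption 2** *(Convex upper bounds).* After an experiment at $u\in\mathcal F$, convex functions $f_u\ge f$ and $h_{i,u}\ge h_i$ on $\mathcal U$ are available that match the plant values and gradients at $u$. Their gradients are $L$-Lipschitz and $f_u$ is $\mu$-strongly convex, with $L,\mu>0$ independent of $u$.

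Section 4 verifies that the modified functions of [12] satisfy Assumption 2. For each $\varphi\in\{f,h_1,\dots,h_{n_h}\}$, the assumption gives

$$\varphi(v)\le\varphi_u(v)\le\varphi(u)+\nabla\varphi(u)^{\mathsf T}(v-u)+\tfrac L2\|v-u\|^2 . \tag{2}$$

### 2.3. Optimality conditions

For $u\in\mathcal F$, define the KKT residual

$$\operatorname{res}(u)=\inf_{\nu\ge0}\Big\{\Big\|\nabla f(u)+\sum_i\nu_i\nabla h_i(u)\Big\|+\sum_i\min\{\nu_i,-h_i(u)\}\Big\}.$$

A limit of feasible points whose residuals tend to zero is a KKT point. Indeed, the multipliers of the constraints inactive at the limit tend to zero, and LICQ keeps the others bounded.

For a KKT point $u^*$, let $A^*$ be its active set, $\nu^*$ its multiplier, and $\mathcal L=f+\sum_i\nu_i^*h_i$.

**Definition 1** *(Regular constrained optimum).* A KKT point $u^*$ is a regular constrained optimum if $\nu^*\ne0$ and $\xi^{\mathsf T}\nabla^2\mathcal L(u^*)\xi>0$ for every $\xi\ne0$ such that

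$$\nabla h_i(u^*)^{\mathsf T}\xi\le0\quad(i\in A^*),\qquad \nabla h_i(u^*)^{\mathsf T}\xi=0\quad(\nu_i^*>0).$$

Its number of degrees of freedom is $d=n-|A^*|$.

The curvature requirement is the usual second-order sufficient condition. By LICQ, $\nu^*\ne0$ is equivalent to $\nabla f(u^*)\ne0$.

Convergence orders will be expressed through the numbers $\tau_m,\sigma_m>1$ defined by

$$\tau_m^m(\tau_m-1)=1,\qquad 3\sigma_m^m(\sigma_m-1)=1. \tag{3}$$

For example, $\tau_1\approx1.618$, $\tau_2\approx1.466$ and $\tau_3\approx1.380$. Taking logarithms in (3) shows that $\ln\tau_m\sim\ln\sigma_m\sim(\ln m)/m$ as $m\to\infty$.

### 2.4. The basic scheme

For a back-off $b\ge0$, let

$$\mathcal S(u,b)=\{v\in\mathcal U:h_{i,u}(v)\le-b\ \text{for all }i\},\qquad T(u,b)=\arg\min_{v\in\mathcal S(u,b)}f_u(v).$$

The scheme of [12] is $u_{k+1}=T(u_k,0)$.

It need not be superlinear at a regular constrained optimum. Take $f(x,y)=y+\alpha x^2/2$ on $[-1,1]\times[0,1]$, keep the box bounds exact, and use the quadratic upper bound on $f$ with curvature $\delta>\alpha>0$. Then $x_{k+1}=(1-\alpha/\delta)x_k$.

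## 3. RTO using vanishing back-offs

Assumptions 1 and 2 are in force throughout this section.

### 3.1. RTO formulation

For $b>0$, every point of the closed convex set

$$\mathcal D(u,b)=\{v\in\mathcal S(u,b):f_u(v)\le f(u)-b^3\}$$

is known in advance to be feasible and improving.

For an index set $A$, let $N_A(u)$ have columns $\nabla h_i(u)$, $i\in A$, and let $P_A(u)$ be the orthogonal projector onto $\ker N_A(u)^{\mathsf T}$. Define

$$F_A(u)=P_A(u)\nabla f(u)+N_A(u)h_A(u),$$

$$\mathcal E_A(u)=\{v:h_A(u)+N_A(u)^{\mathsf T}(v-u)=0\}.$$

Both are available from one experiment at $u$.

**Algorithm 1.** The current input is denoted by $u$. Stop whenever it is a KKT point.

*Initialization.* Starting from $b=1$, halve $b$ until $T(u_0,b)$ exists and $f_{u_0}(T(u_0,b))<f(u_0)$. Apply that point.

For rounds $j=1,2,\dots$, perform the following steps.

1. *Basic moves.* While $j\|T(u,b)-u\|^2>b$, apply $T(u,b)$.

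2. *Set-up.* Put $a=u$, $\beta_j=b$ and $A=\{i:h_i(a)\ge-\sqrt{\beta_j}\}$. Halve $b$. In Steps 3 and 4, a proposed input $v$ is applied if
$$v\in\mathcal D(u,b),\qquad \|v-a\|\le\sqrt{\beta_j}. \tag{4}$$
If (4) fails, the round ends without that experiment.

3. *Initial Jacobian.* Choose an orthonormal basis $q_1,\dots,q_n$ with $\nabla f(a)^{\mathsf T}q_i=-\|\nabla f(a)\|/\sqrt n$. Successively propose $u+b^2q_i$, $i=1,\dots,n$. Define $J_0q_i$ as the change of $F_A$ over the $i$th move divided by $b^2$. Put $R=J_0^{-1}F_A$ and $v_0=u$.

4. *Secant moves.* Write $s_i=v_{i+1}-v_i$ and $y_i=R(v_{i+1})-R(v_i)$. For $l=0,\dots,2^j-1$:

   - Compute
   $$B_l=\arg\min_{\|B-I\|\le1/10}\Big\{\|B-I\|_F^2+\sum_{i<l}\frac{\|Bs_i-y_i\|^2}{\|s_i\|^4}\Big\}. \tag{5}$$
   - Let $t_l$ be the projection of $v_l-B_l^{-1}R(v_l)$ onto $\mathcal E_A(v_l)$.
   - Replace $b$ by $\min\{b/2,\ j^2\|R(v_l)\|^2\}$.
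   - Propose as $v_{l+1}$ the projection of $t_l$ onto $\mathcal D(v_l,b)$.

A round also ends as soon as $J_0$ is singular, $R(v_l)=0$, or a set used in a projection is empty.

The initialization terminates. If $u_0$ is not a KKT point, LICQ and Gordan's theorem give a direction that strictly decreases $f$ and all active constraints, and (2) applies to a short move in that direction. Afterwards, the algorithm maintains

$$b>0,\qquad h_i(u)\le-b\ \ \text{for all }i,\qquad \beta_j\le2^{1-j}. \tag{6}$$

All subproblems are convex.

**Remark 1** *(Origin of the ingredients).* Decreasing back-offs appear in [4], inward corrections tied to the step length in [16], and projection of an RTO target in [6]. The choice of $A$ follows Facchinei et al. [7]. Sequential estimation of a Jacobian goes back at least to Thomas [18], and the determinant argument of Lemma 5 is adapted from regression theory [10]. The number $\tau_n$ is the classical order of the multivariate secant method when successive steps are uniformly linearly independent [15]. No such independence is assumed here.

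Three lemmas describe the individual moves.

**Lemma 1** (Basic move). *Let $h_i(u)\le-b<0$ for all $i$, and put $s=\|T(u,b)-u\|$. Then*

$$f(T(u,b))\le f(u)-\mu s^2/2.$$

*If $b$ is below a threshold independent of $u$, then*

$$\operatorname{res}(v)\le C(s+b+\|v-u\|)\qquad\text{for all }v\in\mathcal F.$$

**Proof.** The first assertion follows from $u\in\mathcal S(u,b)$ and strong convexity.

At each $u\in\mathcal F$, LICQ gives a point $p\in\mathcal U$ at which the right side of (2) is negative for every constraint. The same $p$ works near $u$. By compactness, there is $\eta>0$ such that every $u\in\mathcal F$ has a point $p_u$ with $h_{i,u}(p_u)\le-\eta$ for all $i$.

For $b\le\eta/2$, the problem defining $T=T(u,b)$ therefore has a multiplier $\nu$, and

$$f_u(T)\le f_u(p_u)-\tfrac\eta2\sum_i\nu_i .$$

Thus $\sum_i\nu_i\le C$. Stationarity at $T\in\operatorname{int}\mathcal U$ gives $\|\nabla f(u)+\sum_i\nu_i\nabla h_i(u)\|\le Cs$. If $\nu_i>0$, then $h_{i,u}(T)=-b$, so $-h_i(u)\le b+Cs$. Using the same $\nu$ at $v$ proves the claim. □

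The next bound is standard [9]. A proof is included for completeness.

**Lemma 2** (Error bound). *For feasible $u$ near a regular constrained optimum $u^*$, one has $\|u-u^*\|\le C\operatorname{res}(u)$. In particular, $u^*$ is an isolated KKT point.*

**Proof.** Otherwise there are feasible points $u\to u^*$, with $e=\|u-u^*\|>0$, and multipliers $\nu\ge0$ giving residuals $o(e)$. Then $\nu_i=o(e)$ for $i\notin A^*$, and LICQ gives $\nu-\nu^*=O(e)$.

Along a subsequence, $(u-u^*)/e\to\xi\ne0$ and $(\nu-\nu^*)/e\to\zeta$, with

$$\nabla^2\mathcal L(u^*)\xi+\sum_{i\in A^*}\zeta_i\nabla h_i(u^*)=0.$$

If $\nu_i^*>0$, then $\nabla h_i(u^*)^{\mathsf T}\xi=0$. For the other active indices, $\min\{\zeta_i,-\nabla h_i(u^*)^{\mathsf T}\xi\}=0$. Multiplying the displayed equation by $\xi^{\mathsf T}$ contradicts Definition 1. □

**Lemma 3** (A back-off pays for a full move). *Let $u$ be sufficiently close to a regular constrained optimum $u^*$, and put $e=\|u-u^*\|$. Suppose that $h_i(u)\le-b'$ for all $i$, and let $0<b\le b'$. There are constants $C,C_1$ such that:*

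a) *$\|T(u,b)-u\|\le Ce$.*

b) *If $b\le b'/2$ and $b'\ge C_1e^2$, then $\mathcal D(u,b)$ is nonempty, and every $t\in\mathcal E_{A^*}(u)$ with $\|t-u\|\le3e$ satisfies*

$$\operatorname{dist}(t,\mathcal D(u,b))\le C(b+e^2).$$

**Proof.** Put $\gamma=\sum_i\nu_i^*>0$. Since $A^*\ne\emptyset$, we have $b'\le Ce$. Taylor's formula and LICQ give

$$\mathcal L(u)=f(u^*)+O(e^2),\qquad \nabla\mathcal L(u)=O(e),\qquad \operatorname{dist}(u^*,\mathcal E_{A^*}(u))=O(e^2). \tag{7}$$

In particular, a point $t$ as in b) exists. Fix any such $t$. Choose $p$, bounded uniformly in $u$, with $\nabla h_i(u)^{\mathsf T}p=-1$ for $i\in A^*$, and set

$$w=t+(b+\kappa e^2)p.$$

When $\kappa e\le1$, we have $\|w-u\|\le C_0e$ with $C_0$ independent of $\kappa$. Take $\kappa=LC_0^2/2$. For $i\in A^*$, the right side of (2) at $w$ is then at most $-b$. For the other constraints the same holds when $e$ is small. As the box bounds are among the constraints, $w\in\mathcal U$, and hence $w\in\mathcal S(u,b)$.

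Substituting $f=\mathcal L-\sum_i\nu_i^*h_i$ into (2) and using (7) yields

$$f_u(w)\le f(u^*)+\gamma b+Ce^2,\qquad f(u)\ge f(u^*)+\gamma b'-Ce^2. \tag{8}$$

Under the conditions of b), it follows that

$$f_u(w)-f(u)+b^3\le-\gamma b'/2+Ce^2\le0$$

if $C_1$ is large enough. Thus $w\in\mathcal D(u,b)$, which proves b).

For a), put $T=T(u,b)$ and $s=\|T-u\|$. Strong convexity gives

$$f_u(w)\ge f_u(T)\ge f_u(T)+\sum_i\nu_i^*\big(h_{i,u}(T)+b\big)\ge\mathcal L(u)-Ces+\tfrac\mu2s^2+\gamma b.$$

By (7) and (8), $\mu s^2/2\le Ce^2+Ces$. Hence $s\le Ce$. □

### 3.2. Behavior near a regular constrained optimum

In this subsection, suppose that the algorithm generates an infinite sequence converging to a regular constrained optimum $u^*$.

The map $F=F_{A^*}$ is continuously differentiable near $u^*$ and vanishes there. Write $P=P_{A^*}(u^*)$ and $N=N_{A^*}(u^*)$. Since $P_{A^*}\nabla f=P_{A^*}\nabla\mathcal L$,

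$$F'(u^*)=P\nabla^2\mathcal L(u^*)+NN^{\mathsf T}.$$

The two terms have orthogonal ranges. Thus $F'(u^*)\xi=0$ implies $N^{\mathsf T}\xi=0$ and $\xi^{\mathsf T}\nabla^2\mathcal L(u^*)\xi=0$. By Definition 1, $F'(u^*)$ is nonsingular.

For small $e$, define

$$\omega(e)=\sup\{\|F'(v)-F'(u^*)\|:v\in\mathcal U,\ \|v-u^*\|\le e\}.$$

Then $\omega(e)\to0$ as $e\to0$. If the plant Hessians are Lipschitz near $u^*$, then $\omega(e)\le Ce$.

Within round $j$, write $e_l=\|v_l-u^*\|$, $J=R'(u^*)$ and $\theta_j=\omega(e_0)+j^2e_0$.

**Lemma 4** (Late rounds). *For all sufficiently large $j$, round $j$ is completed, its Step 3 iterates have error at most $2\|a-u^*\|$, and round $j+1$ makes no basic move. Moreover, $J\to I$ and $\theta_j\to0$ as $j\to\infty$, and*

$$e_{l+1}\le e_l/4, \tag{9}$$

$$e_{l+1}\le2\|(B_l-J)s_l\|+C\big(\omega(e_l)+j^2e_l\big)e_l, \tag{10}$$

$$\|(I-P)s_l\|\le Cj^2e_{l-1}^2\qquad(l\ge1). \tag{11}$$

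**Proof.** Put $\beta=\beta_j$. The exit test of Step 1, Lemmas 1 and 2, and $j\beta\le1$ give

$$\|a-u^*\|\le C\sqrt{\beta/j}.$$

Therefore $A=A^*$ for large $j$.

In Step 3, $b=\beta/2$ and all proposals lie within $n\beta^2$ of $a$. Since $\nabla f(u^*)\ne0$, they satisfy

$$h_{i,u}(v)\le-\beta+C\beta^2\le-b,\qquad f_u(v)-f(u)\le-cb^2+Cb^4\le-b^3.$$

They consequently pass (4). As $\beta\le C\|a-u^*\|$, they at most doubly exceed the error of $a$. Thus $e_0\le C\sqrt{\beta/j}$, and $\theta_j\to0$ by (6). Continuity of $F'$ gives $J_0\to F'(u^*)$ and $J\to I$. For large $j$, we may therefore use

$$\|B_l^{-1}\|\le\tfrac{10}9,\qquad\|B_l-J\|\le\tfrac18,\qquad \tfrac12e_l\le\|R(v_l)\|\le2e_l$$

whenever $e_l\le e_0$. Also $e_l>0$, because $v_l$ is strictly feasible and $u^*$ is not.

Let $b_l$ be the back-off on arrival at $v_l$. Initially $b_0/e_0^2\ge cj\ge C_1$. Suppose inductively that $e_l\le e_0$ and $b_l\ge C_1e_l^2$. Expanding $R$ at $u^*$, and using (7) and nonexpansiveness of projections, we obtain

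$$\|t_l-u^*\|\le\tfrac{10}9\|(B_l-J)(v_l-u^*)\|+C\big(\omega(e_l)+e_l\big)e_l .$$

Hence $\|t_l-v_l\|\le3e_l$. Lemma 3b) applies with $b'=b_l$ and $b=b_{l+1}\le4j^2e_l^2$, and gives

$$\|v_{l+1}-t_l\|\le Cj^2e_l^2. \tag{12}$$

It follows that

$$e_{l+1}\le\tfrac{10}9\|(B_l-J)(v_l-u^*)\|+C\big(\omega(e_l)+j^2e_l\big)e_l\le\big(\tfrac{10}{72}+C\theta_j\big)e_l. \tag{13}$$

This proves (9). It also gives $\|v_{l+1}-a\|\le C\sqrt{\beta/j}$, so the proposal passes (4). The back-off update satisfies

$$b_{l+1}/e_{l+1}^2\ge\min\{8b_l/e_l^2,\ 4j^2\}, \tag{14}$$

which closes the induction.

Substituting $v_l-u^*=(v_{l+1}-u^*)-s_l$ into the first inequality of (13) proves (10).

Since $t_l\in\mathcal E_{A^*}(v_l)$, (12) gives $h_{A^*}(v_{l+1})=O(j^2e_l^2)$. By Taylor's formula and LICQ, $(I-P)(v_{l+1}-u^*)=O(j^2e_l^2)$. Applying this at two consecutive indices proves (11).

After $2^j$ moves, (14) shows that the final back-off and error satisfy $b\ge4j^2e^2$. Lemma 3a) then gives $(j+1)\|T(u,b)-u\|^2\le C(j+1)e^2\le b$. Thus the next round makes no basic move. □

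A secant move can be inaccurate only in a direction about which little is known, and the move then supplies information in that direction. The next lemma quantifies this. Put

$$z_i=\frac{s_i}{\|s_i\|^2},\qquad M_l=I+\sum_{i<l}z_iz_i^{\mathsf T},\qquad x_l=-\ln e_l.$$

All sums are restricted to nonnegative indices.

**Lemma 5** (Accumulated information). *In every sufficiently late round,*

$$e_{l+1}\le e_0\lambda_0\cdots\lambda_l\sqrt{\det M_{l+1}},\qquad \lambda_i=Ce_i\Big[j^2+\Big(\sum_{r\le i}\frac{\omega(e_r)^2}{e_r^2}\Big)^{1/2}\Big]. \tag{15}$$

*Furthermore,*

$$\tfrac12\ln\det M_{l+1}\le C+\sum_{l-n<i\le l}x_i, \tag{16}$$

$$\tfrac12\ln\det M_{l+1}\le Cj(l+1)+2x_l+\sum_{l-d<i\le l}x_i. \tag{17}$$

**Proof.** By (9), $\frac34e_i\le\|s_i\|\le\frac54e_i$. Also $\|y_i-Js_i\|\le C\omega(e_i)\|s_i\|$.

Let $Q_l$ be the objective in (5), and put $E=B_l-J$. The matrix $J$ is admissible in (5), so optimality of $B_l$ gives

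$$\operatorname{tr}(EM_lE^{\mathsf T})\le Q_l(J)-Q_l(B_l)\le C\Big(1+\sum_{i<l}\frac{\omega(e_i)^2}{e_i^2}\Big).$$

Moreover,

$$\|Es_l\|^2\le\operatorname{tr}(EM_lE^{\mathsf T})\,\|s_l\|^4\,z_l^{\mathsf T}M_l^{-1}z_l,\qquad 1+z_l^{\mathsf T}M_l^{-1}z_l=\frac{\det M_{l+1}}{\det M_l}.$$

Together with (10), these imply $e_{l+1}\le\lambda_le_l\sqrt{\det M_{l+1}/\det M_l}$. Multiplying these inequalities proves (15).

For $r\le l+1$, remove the last $r-1$ rank-one terms from $M_{l+1}$. By (9), the remaining matrix has norm at most $Ce_{l-r+1}^{-2}$. By eigenvalue interlacing, this bounds the $r$th largest eigenvalue of $M_{l+1}$. Any eigenvalues with $r>l+1$ equal one. This proves (16).

By Fischer's inequality, $\det M_{l+1}$ is at most the product of the determinants of its diagonal blocks on the ranges of $P$ and $I-P$. The argument for (16) applies to the first block with $d$ in place of $n$.

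For the second block, let $Z$ have columns $(I-P)z_i$, $i\le l$. Its determinant equals $\det(I+Z^{\mathsf T}Z)$, which is at most $\prod_{i\le l}(1+\|(I-P)z_i\|^2)$ by Hadamard's inequality. We have $\|z_0\|\le C/e_0$, and (11) gives

$$\|(I-P)z_i\|\le Cj^2(e_{i-1}/e_i)^2\qquad(i\ge1).$$

Half the logarithm of this determinant is therefore at most $x_0+2(x_l-x_0)+Cj(l+1)$. As $x_0\ge0$, (17) follows. □

### 3.3. Feasible-side global and superlinear convergence

**Theorem 1** (Feasible-side superlinear convergence). *Let Assumptions 1 and 2 hold. For every $u_0\in\mathcal F$, Algorithm 1 has the following properties.*

a) *Every experiment satisfies the plant constraints.*

b) *The algorithm stops at a KKT point, or $\operatorname{res}(u_k)\to0$ and every accumulation point is a KKT point. If an accumulation point is isolated among the KKT points, the whole sequence converges to it. A residual of at most $\varepsilon$ is reached within $O(\varepsilon^{-2})$ experiments.*

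c) *The plant cost decreases strictly at every experiment.*

d) *If an accumulation point $u^*$ is a regular constrained optimum, then*

$$\lim_{k\to\infty}\|u_k-u^*\|^{1/k}=0.$$

e) *If, in addition to the hypothesis of d), the plant Hessians are Lipschitz near $u^*$, then for all large $k$,*

$$\|u_k-u^*\|\le\exp\big(-\rho^k/k^{C}\big),\qquad\rho=\max\{\tau_n,\sigma_d\}. \tag{18}$$

*The algorithm is not given $A^*$, $d$, or the Lipschitz constant of the Hessians.*

**Proof.** The argument has four parts.

*Part 1: Feasibility and descent.* Every new experiment lies in a set $\mathcal S(u,b)\subset\mathcal F$. Strict descent follows from the initialization, Lemma 1 and (4). This proves a) and c).

*Part 2: Global behavior.* By Lemma 1 and c), the squared lengths of all basic moves have a finite sum. Each round is therefore finite.

In a late round, a basic move of length $s$ starts at a point with residual at most $C(s+\beta_j)$. The point $a$ and all points of Steps 3 and 4 have residual at most $C\sqrt{\beta_j}$. If only finitely many experiments are made, the last one is consequently a KKT point, and the algorithm stops there.

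Otherwise $\operatorname{res}(u_k)\to0$ and $\|u_{k+1}-u_k\|\to0$. A bounded sequence with vanishing increments has a connected set of accumulation points. This proves the convergence assertions in b).

For small $\varepsilon$, put $j_\varepsilon=\lceil2\log_2(1/\varepsilon)\rceil$. Steps 3 and 4 of the first $j_\varepsilon$ rounds use $O(\varepsilon^{-2})$ experiments. There are also only $O(\varepsilon^{-2})$ basic moves longer than $\varepsilon$. Within $O(\varepsilon^{-2})$ experiments, one of the following therefore occurs:

- The algorithm stops.
- It reaches Step 2 of round $j_\varepsilon$, where $\sqrt{\beta_{j_\varepsilon}}\le2\varepsilon$.
- It starts a basic move of length at most $\varepsilon$ in a round $j\le j_\varepsilon$, so that $\beta_j<j_\varepsilon\varepsilon^2\le\varepsilon$.

In each case the residual is at most $C\varepsilon$. Rescaling $\varepsilon$ completes b).

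*Part 3: Superlinear convergence.* By Lemma 2 and b), $u_k\to u^*$, so Section 3.2 applies. From (9) and $\omega(e_r)\le\omega(e_0)$, we get $\lambda_i\le C\theta_j$. With $K=2^j$, (15) and (16) give

$$e_K^{\,n+1}\le C(C\theta_j)^K.$$

Every iterate of round $j+1$ has error at most $2e_K$. Its global index is at most $CK$, since only finitely many basic moves occur. As $\theta_j\to0$, d) follows.

*Part 4: The order.* Now $\omega(e)\le Ce$, so $\lambda_i\le C2^je_i$. Take logarithms in (15), insert (16) or (17), and use $x_l\le x_{l+1}$. For both $(m,\kappa)=(n,1)$ and $(m,\kappa)=(d,3)$, this gives

$$\kappa x_{l+1}\ge x_0-C_2j+\sum_{i=0}^{l-m}(x_i-C_2j)$$

with a fixed constant $C_2$.

The preceding round was completed, so (9) gives $x_0\ge2^{j-1}$. For large $j$, the numbers $\tilde x_i=x_i-C_2j$ thus satisfy

$$\kappa\tilde x_0\ge\frac{x_0}2,\qquad\kappa\tilde x_{l+1}\ge\frac{x_0}2+\sum_{i=0}^{l-m}\tilde x_i.$$

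They dominate the sequence $a_l$ defined by the corresponding equalities. That sequence satisfies

$$a_0=\dots=a_m=\frac{x_0}{2\kappa},\qquad a_{l+1}=a_l+\frac{a_{l-m}}\kappa\quad(l\ge m).$$

If $t>1$ solves $\kappa t^m(t-1)=1$, induction gives $a_l\ge a_0t^{l-m}$. Choosing the better of the two pairs yields

$$x_l\ge c\rho^lx_0\qquad(0\le l\le2^j).$$

Between two blocks of secant moves there are $n$ experiments, during which the error at most doubles. Relative to growth by the factor $\rho$ per experiment, the negative logarithm of the error therefore loses at most a fixed factor per round. Only $O(\ln k)$ rounds precede experiment $k$. This proves (18). □

**Remark 2** *(Local attraction).* By convexity of the upper bounds, each move follows a feasible segment on which the cost never exceeds its starting value. A regular constrained optimum $u^*$ is a strict local minimizer and an isolated KKT point. Hence d) applies for every feasible $u_0\ne u^*$ sufficiently close to $u^*$.

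**Remark 3** *(Nonisolated limits).* Proposition 2 below shows that accumulation points in b) cannot be replaced by a limit for all smooth plants. For semi-algebraic data, convergence to nonisolated KKT points is known for the moving balls method [3]. That property is not claimed for Algorithm 1.

## 4. Modifier adaptation with superlinear convergence

Suppose that each plant function $\varphi$ has a twice continuously differentiable model $\widehat\varphi$ on $\mathcal U$. Write $\Delta_\varphi=\varphi-\widehat\varphi$. The modified functions of [12, Eq. (24)] are

$$\varphi_u(v)=\widehat\varphi(v)+\Delta_\varphi(u)+\nabla\Delta_\varphi(u)^{\mathsf T}(v-u)+\frac{\delta_\varphi}2\|v-u\|^2. \tag{19}$$

The box bounds are kept exact. The coefficients constructed in [12, Proposition 1] satisfy, on $\mathcal U$ and for some $\mu>0$,

$$\nabla^2\Delta_\varphi\preceq\delta_\varphi I,\qquad\nabla^2\widehat h_i+\delta_{h_i}I\succeq0,\qquad\nabla^2\widehat f+\delta_fI\succeq\mu I. \tag{20}$$

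**Proposition 1** (Admissibility of the modified functions). *Under (20), the functions (19) satisfy Assumption 2.*

**Proof.** First-order matching is immediate. Taylor's formula for $\Delta_\varphi$ gives $\varphi_u\ge\varphi$. The Hessian of $\varphi_u$ is $\nabla^2\widehat\varphi+\delta_\varphi I$, which is bounded on $\mathcal U$ and independent of $u$. Convexity and strong convexity follow from (20). □

**Theorem 2** (Superlinear modifier adaptation). *Under Assumption 1 and (20), Algorithm 1 with the functions (19) has properties a)–e) of Theorem 1.*

**Proof.** Combine Proposition 1 and Theorem 1. □

The model need not predict the curvature at the optimum correctly. Conservative coefficients $\delta_\varphi$ may delay the fast regime, but they do not reduce the guaranteed order $\rho$.

## 5. Limits of achievable performance

Fix a box $\mathcal U$. Let $\mathcal P_\delta$ be the class of plants whose only constraints are the box bounds and whose costs are twice continuously differentiable with $\nabla^2f\preceq\delta I$. The functions (19), with $\widehat f=0$ and $\delta_f=\delta>0$, are valid throughout this class.

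An *algorithm* is any deterministic rule that selects the next input from past inputs, values and gradients. If it stops, its last input is repeated. It is *monotone on $\mathcal P_\delta$* if it never increases the cost on any plant in that class.

### 5.1. The order of convergence

The next proof changes the plant without changing the data already observed. This is the classical approach to bounding the order of root-finding methods [5]. Here the perturbation must also be a gradient field.

**Theorem 3** (Upper limit on the order). *Let $2\le d<n$ and $\mathcal U=[-1,1]^d\times[0,1]^{n-d}$. For every algorithm, monotone or not, and every initial input, there is a convex plant in $\mathcal P_2$ with a 1-Lipschitz Hessian such that:*

a) *Its only KKT point $u^*$ is a regular constrained optimum with $d$ degrees of freedom.*

b) *$\|u_k-u^*\|\ge\exp(-C\tau_{d-1}^k)$ for all $k$.*

*This remains true if experiments outside $\mathcal U$ are allowed.*

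**Proof.** Write $u=(x,y)$ and take $f(u)=g(x)+\sum_iy_i$. We construct $g$ on $\mathbb R^d$ as a limit of functions $g_k$ with minimizers $z_k$. The $k$th query, whose first component is $x_k$, is answered using $g_k$.

Put $r_i=1/8$ for $i\le0$, and

$$r_{k+1}=\kappa2^{-k}r_kr_{k-d+1}, \tag{21}$$

where $\kappa\in(0,1]$ is fixed below. Then $6\sum_{i>k}r_i\le r_k$.

Let $V_k$ be the affine hull of the points $x_i$ with $\max\{0,k-d+2\}\le i\le k$. We maintain

$$\tfrac12I\preceq\nabla^2g_k\preceq\tfrac32I,\qquad\operatorname{dist}(z_k,V_k)\ge2r_k,\qquad\|z_{k+1}-z_k\|\le6r_{k+1}. \tag{22}$$

These conditions imply $\|z_k-x_i\|\ge r_i$ for $i\le k$. Start with $g_0(x)=\frac12\|x-z_0\|^2$, where $\|z_0\|=1/4$ and $z_0^{\mathsf T}x_0\le0$.

Suppose that $g_k$ has been constructed and the algorithm has selected $x_{k+1}$. The set $V_k$ is generated by at most $d-1$ points, so some hyperplane $\Pi$ contains both $V_k$ and $x_{k+1}$. Choose its unit normal $\eta$ so that $z_k$ has nonnegative signed distance from $\Pi$.

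Let $p$ be the projection of $z_k$ onto $V_k$. Put $w=z_k-p$, $\varrho=r_{k-d+1}$ and $\lambda=3r_{k+1}$. Define a polynomial $q$ as follows.

- If $\|w\|\ge\varrho$, let $q(x)=-\lambda\eta^{\mathsf T}(x-z_k)$.
- Otherwise, let $q(x)=\frac12(x-p)^{\mathsf T}S(x-p)$. Here $S$ is symmetric, vanishes on the directions of $V_k$, and satisfies $Sw=-\lambda\eta$ and $\|S\|=\lambda/\|w\|$. A scaled reflection of the orthogonal complement provides such an $S$, since that complement contains both $w$ and $\eta$.

Fix a smooth function $\chi$ that is supported in the open unit ball and equals one near zero. Set

$$g_{k+1}(x)=g_k(x)+\chi\big((x-z_k)/\varrho\big)q(x).$$

The added term and its gradient vanish at all previous queries. Indeed, those with $i\le k-d+1$ lie outside its support. The others lie on $V_k$, which misses the support in the first case and on which $q$ and $\nabla q$ vanish in the second.

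The derivatives of the added term up to order three are bounded by $C\lambda/\varrho^2$ in the first case and by $C\lambda/(\|w\|\varrho)$ in the second. Both bounds are at most

$$C\lambda/(r_k\varrho)=3C\kappa2^{-k}.$$

Choose $\kappa$ so that these sum to at most $1/2$. This maintains the Hessian bounds in (22).

Since $\nabla g_{k+1}(z_k)=-\lambda\eta$, we have $z_{k+1}-z_k=\lambda\bar H^{-1}\eta$, where $\bar H$ is an average of Hessians of $g_{k+1}$. Hence

$$\|z_{k+1}-z_k\|\le2\lambda,\qquad\eta^{\mathsf T}(z_{k+1}-z_k)\ge2\lambda/3.$$

As $V_{k+1}\subset\Pi$, the other conditions in (22) follow.

The perturbations are summable in $C^3$. Their limit $g$ reproduces every answer and has a 1-Lipschitz Hessian. Its minimizer $z^*$ satisfies $\|z^*\|\le3/8$ and $\|x_k-z^*\|\ge r_k$. The point $u^*=(z^*,0)$ has property a).

Finally, $a_k=-\ln r_k$ satisfies $a_{k+1}=a_k+a_{k-d+1}+O(k+1)$. For $\tau=\tau_{d-1}$, we have $\tau^{-1}+\tau^{-d}=1$. The running maximum of $a_k\tau^{-k}$, taken from index $1-d$, therefore increases by at most $O((k+1)\tau^{-k})$ at each step. It is bounded, which proves b). □

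### 5.2. Limits imposed by monotonicity

**Proposition 2** (Two obstructions).

a) *Let $f(u)=\alpha\|u\|^2/2$ on $[-1,1]^n$, with $0<2\alpha<\delta$. Every algorithm that is monotone on $\mathcal P_\delta$ satisfies*

$$\|u_{k+1}\|\ge(1-2\alpha/\delta)\|u_k\|.$$

b) *There are $\delta>0$ and an infinitely differentiable plant in $\mathcal P_\delta$ on $[0,1]^2$ on which no algorithm monotone on $\mathcal P_\delta$ converges to a KKT point from any non-KKT initial input.*

**Proof.** Suppose that $\nabla^2f\preceq\alpha I$ with $\alpha<\delta$, and put $\Delta_k=\min_{i\le k}\|u_{k+1}-u_i\|$. We first show that

$$f(u_{k+1})+\tfrac{\delta-\alpha}2\Delta_k^2\le f(u_k). \tag{23}$$

This is clear if $\Delta_k=0$. For $0<r<\Delta_k$, let $\psi(v)=\frac12(r-\|v-u_{k+1}\|)_+^2$. The function $\psi(v)-\frac12\|v-u_{k+1}\|^2$ is concave. A sufficiently fine mollification $\tilde\psi$ thus satisfies $\nabla^2\tilde\psi\preceq I$ and vanishes near $u_0,\dots,u_k$.

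The plant $f+(\delta-\alpha)\tilde\psi$ belongs to $\mathcal P_\delta$ and produces the same input $u_{k+1}$. Apply monotonicity to this plant, remove the mollification, and let $r\to\Delta_k$. This proves (23).

For a), monotonicity gives $\Delta_k\ge\|u_k\|-\|u_{k+1}\|\ge0$. Substitution in (23) proves the claim.

For b), choose a smooth $\chi$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and satisfies $\chi(1)=1$. Put $p(t)=6\chi(\sin t)$ and

$$f(x,y)=\exp\big(-t+xp(t)+(1-x)p(-t)\big),\qquad t=1/y,$$

with $f(x,0)=0$. This function is infinitely differentiable.

At a KKT point with $y>0$, optimality in $x$ forces $x=0$ if $\sin t>0$, and $x=1$ if $\sin t<0$. In both cases, and also when $\sin t=0$, one has $\partial_t\ln f=-1$. Then $\partial_yf>0$, a contradiction. The KKT points are therefore exactly the points with $y=0$.

Suppose that $y_0>0$ and $y_k\to0$. Put $m_k=\min_{i\le k}y_i$. As long as $m_k>0$, monotonicity and (23) give

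$$m_k-m_{k+1}\le\Delta_k\le C(\delta-\alpha)^{-1/2}e^{-1/(2m_k)}.$$

Choose $\delta$ so large that the right side is at most $m_k/2$ for all $m_k\in(0,1]$. Then $m_k$ stays positive, and $1/m_k$ tends to infinity with increments tending to zero.

For each large integer $i$, there are consequently two iterates, in this order, with $t=2\pi i+o(1)$ and $t=2\pi i+\pi/2+o(1)$. Comparing their costs gives $x\le\pi/12+o(1)$ at the second. Shifting both values of $t$ by $\pi$ gives iterates with $1-x\le\pi/12+o(1)$. Hence $x_k$ does not converge. □

Part a) shows that $\nu^*\ne0$ cannot be omitted from Theorem 1d). Part b) is in the spirit of the known nonconvergent descent trajectories for smooth functions [1], but applies to every monotone algorithm. In particular, it applies to the scheme of [12].

### 5.3. Discussion

Under the hypotheses of Theorem 1e), an input error $\varepsilon$ is reached within

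$$(1+o(1))\,\frac{\ln\ln(1/\varepsilon)}{\ln\rho}$$

experiments as $\varepsilon\to0$. The basic scheme needs a number proportional to $\ln(1/\varepsilon)$ on the example of Section 2.4.

For $d\ge2$, Theorem 3 shows that no deterministic first-order method can guarantee a leading coefficient below $1/\ln\tau_{d-1}$. The ratio of the two coefficients tends to one as $d\to\infty$. In this asymptotic sense, feasibility and monotonicity require no additional experiments. The exact optimal order for a fixed $d$ is not determined here.

The Williams–Otto problem studied in [12] has three inputs and one active process constraint. If its optimum satisfies the hypotheses of Theorem 1e), the guaranteed order is $\tau_3\approx1.38$. These hypotheses have not been checked numerically here, and no simulation is reported.

## 6. Conclusions

The measurements and curvature bounds that make modifier adaptation feasible and monotone also suffice to make it superlinearly convergent at regular constrained optima. A vanishing back-off supplies the cost reduction needed to certify full secant moves. With locally Lipschitz Hessians, the resulting order is asymptotically optimal among deterministic first-order methods as the number of degrees of freedom grows.

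The fast rates are asymptotic and, like the guarantees of [12], assume exact plant values and gradients. Bounding the time needed to enter the fast regime and treating measurement noise remain open.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005) 531–547.

[2] A. Auslender, R. Shefi, M. Teboulle, A moving balls approximation method for a class of smooth constrained minimization problems, SIAM J. Optim. 20 (2010) 3232–3259.

[3] J. Bolte, E. Pauwels, Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs, Math. Oper. Res. 41 (2016) 442–465.

[4] D. Boob, Q. Deng, G. Lan, Level constrained first order methods for function constrained optimization, Math. Program. 209 (2025) 1–61.

[5] R. Brent, S. Winograd, P. Wolfe, Optimal iterative processes for root-finding, Numer. Math. 20 (1973) 327–341.

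[6] G.A. Bunin, G. François, D. Bonvin, Sufficient conditions for feasibility and optimality of real-time optimization schemes – I. Theoretical foundations, 2013, arXiv:1308.2620.

[7] F. Facchinei, A. Fischer, C. Kanzow, On the accurate identification of active constraints, SIAM J. Optim. 9 (1998) 14–32.

[8] T. Faulwasser, D. Bonvin, On the use of second-order modifiers for real-time optimization, in: 19th IFAC World Congress, Cape Town, 2014.

[9] W.W. Hager, M.S. Gowda, Stability in the presence of degeneracy and error estimation, Math. Program. 85 (1999) 181–192.

[10] T.L. Lai, C.Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, Ann. Statist. 10 (1982) 154–166.

[11] A. Marchetti, B. Chachuat, D. Bonvin, Modifier-adaptation methodology for real-time optimization, Ind. Eng. Chem. Res. 48 (2009) 6022–6033.

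[12] A.G. Marchetti, T. Faulwasser, D. Bonvin, A feasible-side globally convergent modifier-adaptation scheme, J. Process Control 54 (2017) 38–46.

[13] B.R. Marks, G.P. Wright, A general inner approximation algorithm for nonconvex mathematical programs, Oper. Res. 26 (1978) 681–683.

[14] Y. Nabou, I. Necoara, Moving higher-order Taylor approximations method for smooth constrained minimization problems, preprint, 2024.

[15] J.M. Ortega, W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, 1970.

[16] E.R. Panier, A.L. Tits, A superlinearly convergent feasible method for the solution of inequality constrained optimization problems, SIAM J. Control Optim. 25 (1987) 934–950.

[17] S. Sharifi, J. Wang, M. Fazlyab, Anytime-feasible gradient descent for constrained optimization under gradient uncertainty, 2026, arXiv:2609.23848.

[18] S.W. Thomas, Sequential Estimation Techniques for Quasi-Newton Algorithms, Ph.D. thesis, Cornell University, 1975.

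[19] I. Usmanova, Y. As, M. Kamgarpour, A. Krause, Log barriers for safe black-box optimization with application to safe reinforcement learning, 2022, arXiv:2207.10415.

[20] J. Xu, G. Li, T.K. Pong, Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods, 2026, arXiv:2610.26263.
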